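# Nonexistence of Optimal Solutions and Growth of Forces in the Least-Squares Model of Rigid-Body Contact with Coulomb Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang and Trinkle relaxed the rigid-body contact problem by minimizing the residual of Coulomb's law at the sliding contacts. They proved that the relaxation, when feasible, has an optimal solution for friction pyramids, and left the case of friction cones open. We show that it need not have one, even for a single body with two sliding contacts. Over positive definite contact matrices of condition number at most $\kappa$, the largest bound on the sliding friction coefficients that guarantees an optimal solution is $2\sqrt\kappa/(\kappa-1)$. The pyramid theorem extends to a convex friction section at the rolling contacts if and only if that section is a polygon. When the cone problem is feasible but has no optimal solution, the best value with forces bounded by $\rho$ exceeds the infimum by an amount of order $\rho^{-\alpha}$. The exponents that occur are exactly the rationals in $[1,2]$ if all contacts slide, and all positive rationals if rolling contacts are allowed.

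**Key Words.** Rigid-body contact problem, Coulomb friction, Painlevé paradox, complementarity constraints, Frank-Wolfe theorem, weak infeasibility.

## 1 Introduction

A planner for grasping or assembly needs a model that returns an acceleration for each state and input. Rigid bodies with Coulomb friction do not always provide one: when contacts slide, there may be no consistent contact forces [1, 5, 12]. Solvability can be secured by bounding the friction coefficients [4, 19], or by passing to impulses over a time step [18].

Pang and Trinkle [16] proposed a remedy that keeps finite forces and allows any friction coefficient. At a sliding contact they admit every dissipative force in the friction cone, and they minimize the deviation from Coulomb's law. Using the Frank-Wolfe theorem [7], they proved that a feasible problem has an optimal solution if the cones are replaced by pyramids [16, Theorem 7]. In their concluding section they asked about the cones themselves. We know of no earlier answer.

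The related convex theory is well developed. A closed convex cone has the Frank-Wolfe property only if it is polyhedral; Martínez-Legaz, Noll and Sosa [14] derive this from a theorem of Mirkil [15]. Unattained second-order cone programs are studied in [13], and very large solutions of conic systems, beginning with Khachiyan's example, in [17]. These results do not decide the contact question. Its objective is prescribed, its linear constraints come from a symmetric positive semidefinite matrix, and the minimization runs over all contact modes.

The purpose of this paper is to answer the question and to find the limits of the pyramid theorem. Section 3 gives two counterexamples, each with one rigid body. The first has the fewest possible contacts. The second fails on an open set of loads and friction coefficients. Section 4 gives the sharp friction bound for positive definite matrices of bounded condition number. Sections 5 and 6 determine all possible growth exponents of nearly optimal forces, first without and then with rolling contacts. Section 6 also shows that, with rolling contacts, no sum of continuous contactwise residuals restores existence. The examples in Sections 4 to 6 use a manipulator with a suitably chosen inertia matrix.

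## 2 The Relaxed Contact Model

We use the model of [16] after elimination of the body accelerations. There are $n$ contacts, divided into a rolling set $\mathcal R$ and a sliding set $\mathcal S$. Contact $i$ has a friction coefficient $\mu_i>0$, a force $c_i=(c_{in},c_{it},c_{io})$, and a relative acceleration $a_i$. We write $c_{iT}=(c_{it},c_{io})$, and $|\cdot|$ is the Euclidean norm. The governing conditions are
$$a=Ac+b,\qquad A=W^TM_{\rm obj}^{-1}W+JM_{\rm man}^{-1}J^T,\tag{1}$$
$$a_{in}\ge0,\quad c_{in}\ge0,\quad a_{in}c_{in}=0\qquad\text{for all }i,\tag{2}$$
$$|c_{iT}|\le\mu_ic_{in}\qquad\text{for all }i,\tag{3}$$
$$\mu_ic_{in}a_{iT}+|a_{iT}|\,c_{iT}=0\qquad\text{for }i\in\mathcal R.\tag{4}$$
Here $W$ is the wrench matrix, $J$ is the manipulator Jacobian, and $M_{\rm obj},M_{\rm man}$ are symmetric positive definite inertia matrices. At a rolling contact, (3) and (4) are equivalent to
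$$c_{iT}\in c_{in}D,\qquad a_{iT}\cdot(y-c_{iT})\ge0\quad\text{for all }y\in c_{in}D,\tag{5}$$
where the *friction section* $D$ is the disc of radius $\mu_i$.

At a sliding contact we direct the $t$-axis along the slip velocity, whose magnitude is $v_i>0$, and put
$$x_i=c_{in},\qquad p_i=c_{it}+\mu_ic_{in},\qquad q_i=c_{io}.$$
The *Coulomb problem* is to satisfy (1)–(4) with $p=q=0$. The least-squares problem, numbered (46) in [16], is
$$\text{minimize }\ f=\sum_{i\in\mathcal S}v_i^2(p_i^2+q_i^2)\quad\text{subject to (1)–(4) and }c_{it}\le0\ (i\in\mathcal S).\tag{LS}$$
Its constraints on a sliding force read
$$0\le p_i\le\mu_ix_i,\qquad p_i^2+q_i^2\le2\mu_ix_ip_i.\tag{6}$$
We shall often use two consequences. If $p_i=0$, then $q_i=0$. If $p_i>0$, then any $q_i$ is admissible once $x_i$ is large.

In every example below, $b$ lies in the column space of $A$. The feasibility hypothesis (49) of [16] is therefore satisfied.

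### The growth exponent

Suppose (LS) is feasible, with infimum $f^*$. For large $\rho$ define
$$\varphi(\rho)=\min\{f: c\text{ feasible},\ \|c\|_\infty\le\rho\}.$$
If there is no optimal solution, then $\varphi-f^*$ is a positive semialgebraic function tending to zero. Its Puiseux expansion [2] gives
$$\varphi(\rho)-f^*=(C+o(1))\,\rho^{-\alpha}\tag{7}$$
with $C>0$ and $\alpha$ a positive rational. We call $\alpha$ the *exponent* of the instance. An $\varepsilon$-optimal point requires forces of order $\varepsilon^{-1/\alpha}$.

### Realization of data

Split $c=(u,w)$, where $w$ consists of the tangential forces at the sliding contacts. Only the components $a_u$ of $a$ corresponding to $u$ are constrained in (LS).

**Lemma 1** *Let $a_u=Hu+Lw+b_u$, with $H$ symmetric positive definite and $L,b_u$ arbitrary. This relation, with any prescribed slip speeds, arises from one object and one manipulator for which $A$ is positive definite.*

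**Proof.** Take $A=\begin{bmatrix}H&L\\L^T&L^TH^{-1}L+I\end{bmatrix}$. Let a block at rest touch $n$ fingertips, each carried by three prismatic joints aligned with its contact frame. Then $J=I$. If the block is heavy enough, $M_{\rm man}=(A-W^TM_{\rm obj}^{-1}W)^{-1}$ is positive definite and gives (1). The joint velocities set the slip velocities. The joint forces enter $b$ through the invertible matrix $-M_{\rm man}^{-1}$, so they can produce any $b$. Q.E.D.

As in [16], the matrix $M_{\rm man}$ is treated as data. Mechanically, a constant coupled inertia of this kind is supplied by light fingers geared to flywheels.

## 3 Single-Body Examples

We first note that a counterexample needs two contacts.

**Proposition 1** *If $n=1$ and (LS) is feasible, then it has an optimal solution.*

**Proof.** If the contact rolls, then $f\equiv0$. If it slides and $b_n\ge0$, then $c=0$ is optimal. Otherwise every feasible point has $x>0$, and hence
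$$(A_{nn}-\mu A_{nt})x+A_{nt}p+A_{no}q=-b_n>0.$$
If the coefficient of $x$ is nonzero, the level sets of $f$ are compact. Suppose it is zero. Feasibility and positive semidefiniteness give $A_{nn}>0$, so $A_{nt}>0$. The least-norm solution $(p,q)$ of the equation then has $p>0$, and it is feasible for large $x$. Q.E.D.

In the rest of this section, the body has unit mass and central inertia tensor $k^{-1}I$. It translates with unit speed along $e_1$ and touches fixed planes at sharp points. Under a total force $F$ and torque $Q$, the point at position $r$ from the center of mass has acceleration
$$F+k\,Q\times r.\tag{8}$$

### A body between two plates

Place contacts at $(X,Y,-h)$ and $(X,Y,h)$, with normals $e_3$ and $-e_3$, where $X,Y,h>0$. Both $o$-axes are $e_2$. Put
$$m=1+k(X^2+Y^2),\qquad\beta=khX,\qquad\gamma=khY,\qquad\mu_1=\mu_2=\mu=m/\beta.$$
Every $\mu>0$ is obtained for some $h$. Let $-g$ be the acceleration along $e_3$ that the applied load alone gives to the two contact points.

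**Theorem 1** *For every load with $g\ne0$, this instance of (LS) has infimum $g^2/(\beta^2+2\gamma^2)$ and no optimal solution. If the two friction discs are replaced by any polygons having $(-\mu,0)$ in their interiors, the optimal value is the strictly smaller number $g^2/(2\beta^2+2\gamma^2)$.*

**Proof.** By (8),
$$a_{1n}=-a_{2n}=m(x_1-x_2)+\beta(c_{1t}-c_{2t})+\gamma(q_1-q_2)-g.$$
Since $m=\mu\beta$, condition (2) reduces to $x\ge0$ and
$$\beta(p_1-p_2)+\gamma(q_1-q_2)=g.\tag{9}$$
By symmetry we may assume $g>0$. The Cauchy-Schwarz inequality gives
$$f\ge p_2^2+\frac{(g+\beta p_2)^2}{\beta^2+2\gamma^2},$$
with equality exactly when
$$(p_1,q_1,q_2)=\frac{g+\beta p_2}{\beta^2+2\gamma^2}\,(\beta,\gamma,-\gamma).$$
For each $p_2>0$ this point is feasible with large $x_1,x_2$. For $p_2=0$ it violates (6), because $q_2\neq0$. This proves the first assertion.

With the polygons, every $(p,q)$ is admissible for large $x$, since $c_{iT}/x_i\to(-\mu,0)$. The optimum is then the least-norm solution of (9). Q.E.D.

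For a concrete case, take a homogeneous regular tetrahedron of edge $2\sqrt2$, with one edge spanning the gap at right angles to the plates. Then $k=5/2$, $h=\sqrt2$ and $X^2+Y^2=1$. The orientation $X=7Y$ gives $\mu=1$, $\beta=7/2$ and $\gamma=1/2$. For $g=1/2$ the cone infimum is $1/51$. Every circumscribed polygon that is not tangent to the disc at $(-1,0)$ gives $1/100$, however many sides it has. Thus refining the pyramid need not even recover the infimum of (LS).

### Failure on an open set of coefficients

Theorem 1 uses a critical friction coefficient. A third contact removes this restriction. Place contacts 1 and 2 on side walls at $(0,-d,0)$ and $(0,d,0)$, with normals $e_2$ and $-e_2$ and $o$-axis $e_3$. Place contact 3 on a floor at $(X,0,-h)$, with normal $e_3$ and $o$-axis $e_2$. Here $d,X,h>0$. With $m=1+kX^2$ and $\beta=khX$, formula (8) gives
$$a_{1n}=-a_{2n}=x_1-x_2+q_3+g',\qquad a_{3n}=mx_3+\beta c_{3t}+q_1+q_2-g,$$
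where $g,g'$ are determined by the load.

**Theorem 2** *For this system, with any load and any positive friction coefficients, (LS) is feasible. It has an optimal solution if and only if the Coulomb problem has a solution. Both fail exactly when $g>0$ and $\mu_3\ge m/\beta$.*

**Proof.** If $g\le0$, take $x_3=0$. If $g>0$ and $\mu_3<m/\beta$, take $x_3=g/(m-\mu_3\beta)$. In either case $p=q=0$ and any $x_1,x_2\ge0$ with $x_2-x_1=g'$ complete a Coulomb solution.

Now let $g>0$ and $\zeta=m/\mu_3\le\beta$. Since $c_{3t}\le0$, we have $mx_3+\beta c_{3t}\le\zeta p_3$. Every feasible point therefore satisfies $\zeta p_3+q_1+q_2\ge g$, so $f\ge g^2/(\zeta^2+2)$. Equality requires
$$(p_3,q_1,q_2)=\frac{g}{\zeta^2+2}(\zeta,1,1),\qquad p_1=p_2=q_3=0,$$
which contradicts (6). To approach the bound, keep these values of $p_3$ and $q$, and take $x_3=p_3/\mu_3$, so that $c_{3t}=0$ and $a_{3n}=0$. Let $p_1=p_2>0$ be small, and take $x_1,x_2$ large with $x_2-x_1=g'$. Q.E.D.

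The matrix $A$ is singular here, and for all-sliding problems this is necessary for failure on an open set of coefficients. Indeed, the level sets of $f$ are bounded unless a principal minor of $A_{nn}-A_{nt}\operatorname{diag}(\mu)$ vanishes. If $A$ is positive definite, each such minor is a nonzero polynomial in $\mu$.

## 4 A Sharp Friction Bound

For $\kappa>1$ put $\bar\mu(\kappa)=2\sqrt\kappa/(\kappa-1)$. For one contact, this is the classical Painlevé threshold expressed through the spectral condition number; for example, $\bar\mu(4)=4/3$ is the value for the uniform rod [5]. Sufficient bounds for several contacts are given in [4, 19]. The next theorem shows that the relaxation enlarges the range of guaranteed existence by its endpoint alone.

**Theorem 3** *(a) Let $A$ be positive definite with condition number at most $\kappa$, and let $\mu_i\le\bar\mu(\kappa)$ for $i\in\mathcal S$. The rolling coefficients are arbitrary. Then (LS) has an optimal solution. If all these inequalities on $\mu_i$ are strict, the Coulomb problem has a solution.*

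*(b) For each $\mu>\bar\mu(\kappa)$ there is a feasible instance with no optimal solution that has two sliding contacts of coefficient $\mu$ and a positive definite $A$ of condition number less than $\kappa$. For $\mu=\bar\mu(\kappa)$ and condition number $\kappa$, the Coulomb problem can be unsolvable.*

**Proof.** (a) Write $\bar\mu=\bar\mu(\kappa)$. Identify $u$ with $(u,0)\in\mathbb R^{3n}$, and let $P$ be the orthogonal projection onto these vectors. Let $Tu$ have entries $-\mu_ix_i$ in the positions $(i,t)$, $i\in\mathcal S$, and zeros elsewhere. Placing $z=(p,q)$ in the $w$-positions, we have
$$c=u+Tu+z,\qquad a_u=Nu+P(Az+b),\qquad Nu\equiv PA(u+Tu).$$

*Step 1: the matrix $N$.* For $u\ne0$ put $\lambda=u^TAu/|u|^2$. The Kantorovich inequality [10],
$$|Au|^2|u|^2\le\frac{(\kappa+1)^2}{4\kappa}(u^TAu)^2,$$
gives $|Au-\lambda u|\le\lambda|u|/\bar\mu$. Since $u\perp Tu$ and $|Tu|\le\bar\mu|u|$,
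$$u^TNu=\lambda|u|^2+(Au-\lambda u)\cdot Tu\ge\lambda|u|\,\bigl(|u|-|Tu|/\bar\mu\bigr)\ge0.$$
Hence $Z=\{u:u^TNu=0\}$ is the kernel of $N+N^T$. For nonzero $u\in Z$ equality holds throughout. So $u$ is supported on the normal components of sliding contacts with $\mu_i=\bar\mu$, and
$$Au=\lambda u-\lambda\bar\mu^{-2}\,Tu.\tag{10}$$
It follows that $u\cdot Nu'=Au\cdot(u'+Tu')=0$ for all $u'$. Thus $N^Tu=0$, and then $Nu=0$. Also $PAu=\lambda u$. Every nonzero vector of the subspace $Z$ is thus an eigenvector of $PA$, so $\lambda$ is constant on $Z\setminus\{0\}$.

*Step 2: a lower bound.* Let $Z_+$ be the polyhedral cone of nonnegative vectors in $Z$. For $y\in Z_+$, write $y_i$ for its entry in position $(i,n)$. By (10), every feasible point satisfies
$$y\cdot a=y\cdot b+(\lambda/\bar\mu)\sum_{i\in\mathcal S}y_ip_i\ge0\qquad\text{for all }y\in Z_+.\tag{11}$$
This amounts to finitely many linear inequalities in $p$, which hold when all $p_i$ are large. Let $\bar p$ minimize $\sum v_i^2p_i^2$ subject to them. The Karush-Kuhn-Tucker conditions give $\hat y\in Z_+$ such that $v_i^2\bar p_i=\hat y_i$ and (11) is an equality for $(\hat y,\bar p)$. If $Z_+=\{0\}$, we simply have $\bar p=0$ and $\hat y=0$.

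Put $\bar z=(\bar p,0)$ and $\bar b=P(A\bar z+b)$. Then
$$y\cdot\bar b\ge0\quad(y\in Z_+),\qquad\hat y\cdot\bar b=0.$$
It remains to find a feasible point with $z=\bar z$.

*Step 3: attainment.* We adapt the regularization argument of [16, Theorem 5]. Let $K$ be the product of the half-lines $x_i\ge0$ and the rolling friction cones. Let $G(a_u)$ be obtained by adding $\mu_i|a_{iT}|$ to $a_{in}$ for each $i\in\mathcal R$. As in de Saxcé and Feng [6], condition (2) and the rolling laws (5) are together equivalent to
$$u\in K,\qquad G(a_u)\in K^*,\qquad u\cdot G(a_u)=0,\tag{12}$$
where $K^*$ is the dual cone. Note that $u\cdot G(a_u)\ge u\cdot a_u$ on $K$.

For $\varepsilon>0$ take $a_u=(N+\varepsilon I)u+\bar b$. Then $u\cdot G(a_u)>0$ for all large $u\in K$. A continuous variational inequality on a nonempty compact convex set has a solution [8]. Apply this to $u\mapsto G(a_u)$ on the intersection of $K$ with a large ball. Testing against $0$ shows that the solution $u^\varepsilon$ is interior to the ball, so it satisfies (12). In particular $u^\varepsilon\cdot a_u^\varepsilon\le0$.

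Suppose that $|u^\varepsilon|\to\infty$ and $u^\varepsilon/|u^\varepsilon|\to y$ along a sequence $\varepsilon\to0$. Then $y\in K$ and $y^TNy\le0$, so $y\in Z_+$. Complementarity gives $y\cdot a_u^\varepsilon=0$ for small $\varepsilon$. But $N^Ty=0$ gives
$$y\cdot a^\varepsilon_u=\varepsilon\,y\cdot u^\varepsilon+y\cdot\bar b>0,$$
a contradiction. So $u^\varepsilon$ has a limit point $\bar u$, which solves (12) with $a_u=N\bar u+\bar b$.

Because $N\hat y=0$ and $\hat y\cdot a_u=\hat y\cdot\bar b=0$, the vector $\bar u+s\hat y$ also solves (12) for every $s\ge0$. Since $\bar p\ge0$ has the same support as $\hat y$, condition (6) holds for large $s$. The resulting point is optimal. If every $\mu_i<\bar\mu$ for $i\in\mathcal S$, then $Z=\{0\}$ and the point solves the Coulomb problem.

(b) Give each contact unit slip speed and the diagonal block
$$\begin{bmatrix}1&1/\mu&0\\1/\mu&1+2/\mu^2&0\\0&0&1\end{bmatrix}.$$
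Its extreme eigenvalues are $(1+\mu^{-2})\bigl(1\pm(1+\mu^2)^{-1/2}\bigr)$. Their ratio $\kappa'$ satisfies $\bar\mu(\kappa')=\mu$, so $\kappa'<\kappa$. Insert $\varepsilon>0$ in positions $(1n,2o)$ and $(2n,1o)$ and their transposes. For small $\varepsilon$ the matrix remains positive definite with condition number below $\kappa$. Choose $b$ so that
$$a_{1n}=p_1/\mu+\varepsilon q_2,\qquad a_{2n}=p_2/\mu+\varepsilon q_1-1.$$
From $a_{2n}\ge0$ we get $f\ge1/(\mu^{-2}+\varepsilon^2)$. Equality requires $p_2,q_1>0$ and $p_1=0$, contrary to (6). The bound is approached by keeping these $p_2,q_1$, letting $p_1\downarrow0$ with $q_2=-p_1/(\mu\varepsilon)$, and taking $x_1,x_2$ large. Finally, for $\mu=\bar\mu(\kappa)$ and $\varepsilon=0$, Coulomb's law would force $a_{2n}=-1$. Q.E.D.

## 5 The All-Sliding Case

When $\mathcal R=\emptyset$, the exponent has bounds that do not depend on the number of contacts.

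**Theorem 4** *Suppose $\mathcal R=\emptyset$ and (LS) is feasible but has no optimal solution. Then $f^*>0$ and $1\le\alpha\le2$.*

**Proof.** Write $z=(p,q)$. For $I\subseteq\mathcal S$, let $P_I$ be the polyhedron of pairs $(x,z)$ satisfying
$$0\le p_i\le\mu_ix_i\ \ (i\in\mathcal S),\qquad a_{in}=0\ \ (i\in I),\qquad x_i=0\le a_{in}\ \ (i\notin I).$$
Put $\ell_i(z)=(p_i^2+q_i^2)/(2\mu_ip_i)$ if $p_i>0$. Put $\ell_i(z)=0$ if $p_i=q_i=0$, and $\ell_i(z)=\infty$ otherwise. These functions are convex and lower semicontinuous. The feasible set is the union of the convex sets $\{(x,z)\in P_I:x\ge\ell(z)\}$. Let $Y_I$ be the projection of the $I$-th set onto $z$.

We claim that a point $z\in\operatorname{cl}Y_I$ with $\ell(z)$ finite belongs to $Y_I$. The set
$$Q_I=\{(z,y):\text{there is }x\ge y\text{ with }(x,z)\in P_I\}$$
is a polyhedron, hence closed. Let $z^\nu\in Y_I$ tend to $z$, and put $y^\nu=\min(\ell(z^\nu),\ell(z))$ componentwise. Then $(z^\nu,y^\nu)\in Q_I$, and $y^\nu\to\ell(z)$ by lower semicontinuity. So $(z,\ell(z))\in Q_I$, which proves the claim.

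Only the finitely many $I$ with $\inf_{Y_I}f=f^*$ affect (7). Fix one, and let $z^*$ minimize $f$ on $\operatorname{cl}Y_I$. By hypothesis $z^*\notin Y_I$. The claim gives an index $i$ with $p_i^*=0\ne q_i^*$. In particular $f^*>0$.

Since $z^*$ is the projection of the origin in the norm $\sqrt f$, we have $f(z)-f^*\ge f(z-z^*)$ on $Y_I$. If $x_i\le\rho$, then either $|q_i-q_i^*|\ge|q_i^*|/2$, or (6) gives $p_i\ge(q_i^*)^2/(8\mu_i\rho)$. Hence $f-f^*$ is at least a positive multiple of $\rho^{-2}$, and $\alpha\le2$.

For the other bound, choose $z^0$ in the relative interior of $Y_I$. Then $z^s=(1-s)z^*+sz^0$ lies in $Y_I$ for $0<s\le1$. If $p_j^0=0$, then $p_j$ vanishes on $Y_I$, and so do $q_j$ and $\ell_j$. Otherwise $p_j^s\ge sp_j^0>0$. Thus $\ell(z^s)=O(1/s)$.

By Hoffman's theorem [9], a solvable linear system with a fixed coefficient matrix has a solution whose norm is at most a constant times that of its right-hand side. Apply this to the system $(x,z^s)\in P_I$, $x\ge\ell(z^s)$ in the unknown $x$. We obtain a feasible point with forces $O(1/s)$ and $f=f^*+O(s)$. Hence $\alpha\ge1$. Q.E.D.

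### Realization of the exponents

Our constructions use the doubling map on $[0,1]$,
$$\sigma(s)=2s\quad(s\le\tfrac12),\qquad\sigma(s)=2s-1\quad(s>\tfrac12),$$
under which every rational has a finite orbit. Expressing rational powers through repeated geometric means is standard in conic programming [3]. The task here is to enforce these relations through the contact laws while excluding the other contact modes.

**Theorem 5** *Every rational number in $[1,2]$ is the exponent of an all-sliding instance with $A$ positive definite and all $\mu_i=v_i=1$.*

**Proof.** Fix a rational $\theta\in[0,1]$, with orbit $O=\{\theta,\sigma(\theta),\dots\}$. Put $O_1=O\cap[0,\frac12]$ and $O_2=O\setminus O_1$. Use one contact for each $s\in O$ and three more, named $j,k,l$. With
$$\lambda=\frac1{10|O|},\qquad\Lambda=\sum_{s\in O_1}(c_{st}+q_{\sigma(s)}),$$
prescribe
$$a_{jn}=p_j-(1-q_k+\lambda\Lambda),\qquad a_{kn}=p_k-q_\theta,\qquad a_{ln}=p_l+\sum_{s\in O_2}c_{st},$$
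$$a_{sn}=x_s-q_{\sigma(s)}\quad(s\in O_1),\qquad a_{sn}=p_s-q_{\sigma(s)}\quad(s\in O_2).$$
Since $p_i=x_i+c_{it}$, Lemma 1 applies with $H=I$. At a feasible point, $a_{in}>0$ forces $x_i=p_i=0$. Therefore
$$p_j=[1-q_k+\lambda\Lambda]_+,\qquad p_k=[q_\theta]_+,\qquad p_l=-\sum_{s\in O_2}c_{st},$$
$$x_s=[q_{\sigma(s)}]_+\quad(s\in O_1),\qquad p_s=[q_{\sigma(s)}]_+\quad(s\in O_2).\tag{13}$$
Put $\eta(s)=1-s/2$. Then $2\eta(s)$ equals $1+\eta(\sigma(s))$ on $O_1$ and $\frac12+\eta(\sigma(s))$ on $O_2$.

*Lower bound.* Consider a feasible point with $f=\frac12+\delta$ and $\delta\le\frac16$. We do not assume $\delta>0$. For $s\in O_1$ we have $|c_{st}|\le x_s\le|q_{\sigma(s)}|\le\sqrt f$, so $|\lambda\Lambda|\le\sqrt f/5$. If $q_k=0$, then $\sqrt f\ge p_j\ge1-\sqrt f/5$. This gives $f\ge25/36>2/3$, a contradiction.

Thus $q_k\ne0$, and so $q_\theta=p_k>0$. Whenever $q_s>0$, condition (6) gives $x_s,p_s>0$, and (13) gives $q_{\sigma(s)}>0$. Hence all $q_s$ are positive and $\Lambda=\sum_{O_1}p_s\ge0$. From $p_j+q_k\ge1+\lambda\Lambda$ we obtain
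$$\delta\ge\lambda\sum_{s\in O_1}p_s+\tfrac12(p_j-q_k)^2+p_k^2+p_l^2+\sum_{s\in O}p_s^2>0.$$
It follows that
$$q_k\ge\frac{1-\sqrt{2\delta}}2>\frac15,\qquad p_s\le\frac\delta\lambda\ \ (s\in O_1),\qquad x_s\le p_s+p_l\le2\sqrt\delta\ \ (s\in O_2).$$
Let $\omega=\max_{s\in O}q_s/\delta^{\eta(s)}$. The inequalities $q_s^2\le2x_sp_s$ and (13) give $\omega^2\le(2/\lambda)\omega$. So $p_k\le(2/\lambda)\delta^{\eta(\theta)}$, and
$$x_k\ge\frac{q_k^2}{2p_k}\ge\frac\lambda{100}\,\delta^{-\eta(\theta)}.$$

*Upper bound.* For $0<\delta\le1$ take $q_s=\delta^{\eta(s)}$. Take $(x_s,p_s)=(q_{\sigma(s)},\delta)$ on $O_1$ and $(x_s,p_s)=(\sqrt\delta,q_{\sigma(s)})$ on $O_2$. Then $p_s\le x_s$ and $q_s^2=x_sp_s$, so (6) holds. Take $q_k=\frac12$, $p_k=q_\theta$ and $x_k=1/p_k$. At contacts $j$ and $l$ take $q=0$ and $x=p$, with $p$ given by (13). All normal accelerations vanish, so this point is feasible. It has $f=\frac12+O(\delta)$ and forces $O(\delta^{-\eta(\theta)})$.

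Hence $f^*=\frac12$ is not attained, and $\alpha=1/\eta(\theta)=2/(2-\theta)$. Q.E.D.

## 6 The Rolling-Sliding Case

Both conclusions of Theorem 4 fail when rolling contacts are allowed. Our examples rest on one observation. Suppose a rolling contact has $a_i=c_i-y$ with $y_n\ge0$. Then (2) and (5) hold at that contact exactly when
$$c_{in}=y_n,\qquad c_{iT}=\Pi(y_T),\tag{14}$$
where $\Pi$ is the Euclidean projection onto $y_nD$. In that case $-a_{iT}=(I-\Pi)(y_T)$. Recall that $I-\Pi$ is monotone and nonexpansive.

### Other friction sections

Let $D\subset\mathbb R^2$ be compact and convex, with $0$ in its interior. Let $(\mathrm{LS}_D)$ be the problem with law (5) for this $D$ at the rolling contacts, and with the pyramid $\max(|c_{it}|,|c_{io}|)\le\mu_ic_{in}$ in place of (3) at the sliding contacts. Square sections give the pyramid problem of [16].

**Theorem 6** *Every feasible instance of $(\mathrm{LS}_D)$ has an optimal solution if and only if $D$ is a polygon. For any other $D$ there is an instance with one rolling contact, one sliding contact and positive definite $A$ whose infimum is zero and is not attained. This remains true with the cone at the sliding contact, and so applies to (LS).*

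**Proof.** For a polygon, the argument of [16] applies. Law (5) says that $c_{iT}\in c_{in}F$ and $-a_{iT}$ is normal to $D$ along $F$, for some face $F$ of $D$, possibly $D$ itself. So the feasible set is a finite union of polyhedra, and the nonnegative quadratic $f$ attains its infimum on each [7].

Suppose $D$ is not a polygon. Then for some $d\in D$ the cone $C=\bigcup_{s\ge0}s(D-d)$ is not closed. This is due to Klee [11]; we include the planar argument. Take extreme points $d_\nu\to d$, with $d_\nu\ne d$ and $(d_\nu-d)/|d_\nu-d|\to\tau$. Suppose $d+\varepsilon\tau\in D$ for some $\varepsilon>0$. For large $\nu$, the extreme point $d_\nu$ cannot lie on the line $d+\mathbb R\tau$. Passing to a subsequence, all $d_\nu$ lie strictly on one side of it. They are then eventually interior to the triangle with vertices $d$, $d+\varepsilon\tau$ and $d_1$, which is impossible. Thus $\tau\in\operatorname{cl}C\setminus C$.

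A supporting line of $C$ at $\tau$ gives a unit vector $e$ with $e\cdot\tau=0$ and $e\cdot y\le0$ on $C$. Let contact 1 slide, with $\mu_1=v_1=1$, and let contact 2 roll. Put $X=1-c_{1t}\ge1$ and prescribe
$$a_2=c_2-(X,\ Xd+\tau-p_1e),\qquad a_{1n}=p_1+e\cdot a_{2T}.$$
In the variables $(x_1,c_{2n},c_{2T})$ the matrix of Lemma 1 is
$$H=\begin{bmatrix}2&0&e^T\\0&1&0\\e&0&I\end{bmatrix},$$
which is positive definite.

Fix $X$ and determine $c_2$ by (14). At $p_1=0$ we have $c_{2T}=\Pi(Xd+\tau)$ and $a_{1n}=e\cdot(c_{2T}-Xd)\le0$. If equality held, then $c_{2T}=Xd+s\tau$, with $s\le0$ because $\tau\notin C$. Since $c_{2T}$ is the nearest point of $XD$, this forces $s=0$. Then $\tau$ is normal to $D$ at $d$, which contradicts $\tau\in\operatorname{cl}C$. So $a_{1n}<0$ at $p_1=0$, and every feasible point has $f>0$.

As a function of $p_1$, the acceleration $a_{1n}$ is continuous and increases at rate at least one. It therefore has a zero with
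$$0<p_1\le\operatorname{dist}(Xd+\tau,XD)=\operatorname{dist}(\tau,X(D-d)).$$
With $q_1=0$ and $x_1=X-1+p_1$, this point is feasible for both the cone and the pyramid. The sets $X(D-d)$ increase to $C$, so $p_1\to0$ as $X\to\infty$. Q.E.D.

### Realization of all positive exponents

**Theorem 7** *Let $\theta\in(0,1)$ be rational, and let $r$ be the number of points other than $1$ in its orbit under $\sigma$. There is an instance of (LS) with $r$ rolling contacts, $r+1$ sliding contacts, positive definite $A$, and unit friction coefficients and slip speeds, for which $f^*=0$ is not attained and*
$$\alpha=\frac{2\theta}{1-\theta}.$$
*For $\rho\ge1$, every feasible point with $\|c\|_\infty\le\rho$ satisfies*
$$\sqrt f\ \ge\ \frac{(12\rho^\theta)^{-1/(1-\theta)}}{\sqrt2\,(r+1)}.\tag{15}$$

**Proof.** Let $O$ be the orbit with $1$ removed. For $s\in O$ put $(s^-,s^+)=(0,\sigma(s))$ if $s\le\frac12$, and $(s^-,s^+)=(\sigma(s),1)$ otherwise. In both cases $s$ is the midpoint of $s^-$ and $s^+$.

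Use a sliding contact for each $s\in(O\cup\{1\})\setminus\{\theta\}$, and write $\xi_s=-c_{st}$. Set $\xi_0=0$ and $\xi_\theta=1$. Add a sliding contact $m$ and, for each $s\in O$, a rolling contact $s'$. Define
$$y_s=(\xi_{s^-}+\xi_s+\xi_{s^+},\ \ \xi_s+\xi_{s^+},\ \ \xi_s)$$
and prescribe
$$a_{sn}=p_s,\qquad a_{s'}=c_{s'}-y_s+(0,p_m,0),\qquad a_{mn}=p_m+\sum_{s\in O}a_{s't}.$$
The matrix $H$ differs from the identity only in the row and column of $x_m$. There it has diagonal entry $r+1$ and entries $1$ against each $c_{s't}$. Its Schur complement is $1$, so Lemma 1 applies.

*Reduction to $\xi$.* Complementarity and (6) force $p_s=q_s=0$, and leave $\xi_s=x_s\ge0$ free. Given $\xi$ and $p_m$, the rolling forces are determined by (14). Put
$$e_s=\bigl[\,|y_{sT}|-y_{sn}\bigr]_+,\qquad\Delta=\sum_{s:\,e_s>0}\frac{y_{st}}{|y_{sT}|}\,e_s.$$
As a function of $p_m$, the acceleration $a_{mn}$ equals $-\Delta$ at zero and has difference quotients in $[1,r+1]$. Since $y_{st}\ge y_{so}\ge0$, every feasible point satisfies
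$$\sqrt f\ge p_m\ge\frac{\Delta}{r+1}\ge\frac{\max_se_s}{\sqrt2\,(r+1)}.\tag{16}$$
Conversely, taking $p_m$ to be the zero of $a_{mn}$, every choice of the free $\xi_s\ge0$ extends to a feasible point with
$$q_m=0,\qquad x_m=p_m\le\sum_se_s.\tag{17}$$

*Lower bound.* Suppose all $\xi_s\le\rho$ and all $e_s\le\varepsilon$, where $0<\varepsilon\le1\le\rho$. Squaring $|y_{sT}|\le y_{sn}+\varepsilon$ gives
$$\xi_s^2\le(\xi_{s^-}+\varepsilon)(\xi_{s^-}+\varepsilon+2\xi_s+2\xi_{s^+}).$$
The function $\pi(s)=\varepsilon^{1-s}\rho^s$ is nondecreasing and satisfies $\pi(s)^2=\pi(s^-)\pi(s^+)$. Let $\omega=\max\bigl(1,\max_{s\in O}\xi_s/\pi(s)\bigr)$, and note that $\xi_1\le\pi(1)$.

For $s\le\frac12$ the right-hand side above is at most $\varepsilon\cdot5\omega\pi(s^+)=5\omega\pi(s)^2$. For $s>\frac12$ it is at most $2\omega\pi(s^-)\cdot6\rho=12\omega\pi(s)^2$. Hence $\omega^2\le12\omega$, and
$$1=\xi_\theta\le12\,\varepsilon^{1-\theta}\rho^\theta.\tag{18}$$
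Thus $\max_se_s\ge(12\rho^\theta)^{-1/(1-\theta)}$. With (16) this proves (15).

*Upper bound.* Take $\varepsilon=\rho^{-\theta/(1-\theta)}$, so that $\pi(\theta)=1$. Put $\xi_s=\pi(s)$ for $s\in O\cup\{1\}$. Then
$$e_s\le\Bigl[\frac{\xi_s^2}{2\xi_{s^+}}-\xi_{s^-}\Bigr]_+=\bigl[\tfrac12\pi(s^-)-\xi_{s^-}\bigr]_+\le\frac\varepsilon2.$$
By (17) there is a feasible point with $\sqrt f\le r\varepsilon/2$ and forces $O(\rho)$. Q.E.D.

The choices $\theta=2^{-r}$ and $\theta=1-2^{-r}$ each use $2r+1$ contacts. They give $\alpha=2/(2^r-1)$ and $\alpha=2(2^r-1)$, respectively. In the first case the forces are very large already at modest accuracy.

**Corollary 1** *For each $r\ge3$ there is an instance with $2r+1$ contacts, positive definite $A$ and $f^*=0$, in which the entries of $H$, $L$ and $b_u$ are integers of magnitude $O(r)$, and every feasible point with $\sqrt f\le1/(34(r+1))$ has*
$$\|c\|_\infty\ge2^{2^r}/24.$$

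**Proof.** Take $\theta=2^{-r}$. By (16), all $e_s\le1/24$. Apply (18) with $\varepsilon=1/24$ and $\rho=\max(1,\|c\|_\infty)$. Q.E.D.

These extreme exponents are optimal up to a constant factor in $\log\alpha$.

**Proposition 2** *The exponent of any instance of (LS) with $n$ contacts lies between $2^{-O(n)}$ and $2^{O(n)}$.*

**Proof.** The set $\{(\rho,t):\varphi(\rho)\le f^*+t\}$ is defined by polynomials of bounded degree with one block of $O(n)$ existential variables. Eliminating this block gives polynomials in $(\rho,t)$ of degree $2^{O(n)}$ [2, Chapter 14]. Some nonzero polynomial among them vanishes at the boundary point $(\rho,\varphi(\rho)-f^*)$ for arbitrarily large $\rho$. By (7), two of its monomials $\rho^it^j$ must have the same order $i-\alpha j$. So $\alpha$ is a ratio of two positive integers bounded by its degree. Q.E.D.

### Other objective functions

One might hope to restore existence by measuring the violation of Coulomb's law differently.

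**Corollary 2** *Keep the constraints of (LS) and change its objective.*

*(a) There is a three-contact instance on which $\sum_{i\in\mathcal S}\psi_i(c_i)$ has no minimizer, for every choice of continuous functions $\psi_i\ge0$ that vanish exactly on the Coulomb ray $\{x_i\ge0,\ p_i=q_i=0\}$.*

*(b) For each $k\ge0$ there is a feasible instance on which $(1+|c|)^kf$ has no minimizer.*

*(c) The function $e^{|c|}f$ has a minimizer on every feasible instance.*

**Proof.** (a) Take $\theta=\frac12$ in Theorem 7. There is no Coulomb solution, so the objective is positive on the feasible set. Along the points constructed in the upper bound, $c_m\to0$ and the other sliding force stays on its Coulomb ray. Hence the infimum is zero.

(b) Choose $\theta$ in Theorem 7 so that $\alpha>k$.

(c) A Coulomb solution, if there is one, is a minimizer. Otherwise either $f^*>0$, or $f^*=0$ and (7) applies. In both cases $e^{|c|}f\to\infty$ as $|c|\to\infty$ on the closed feasible set. Q.E.D.

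## 7 Concluding Remarks

The existence question of Pang and Trinkle has a negative answer, and two contacts are necessary and sufficient for a counterexample. Their pyramid theorem extends to no nonpolygonal section at the rolling contacts. For positive definite matrices of bounded condition number, the relaxation with cones is guaranteed a solution only on the closure of the friction range in which the Coulomb problem is already guaranteed one.

The severity of the failure depends on the contact states. If all contacts slide, a zero infimum is always attained, and on each feasible instance forces of order $1/\varepsilon$ suffice for $\varepsilon$-optimality. With rolling contacts, the residual can tend to zero although no Coulomb solution exists, and a small residual can require forces doubly exponential in the number of contacts.

The examples of Sections 4 to 6 rely on the freedom to choose the manipulator inertia. We have not determined which exponents occur for a single rigid body touching fixed obstacles.

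## References

[1] D. Baraff, "Issues in computing contact forces for non-penetrating rigid bodies", *Algorithmica* 10 (1993) 292-352.

[2] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, second edition, Springer, Berlin (2006).

[3] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, Philadelphia (2001).

[4] A. Blumentals, B. Brogliato, and F. Bertails-Descoubes, "The contact problem in Lagrangian systems subject to bilateral and unilateral constraints, with or without sliding Coulomb's friction: a tutorial", *Multibody System Dynamics* 38 (2016) 43-76.

[5] A.R. Champneys and P.L. Várkonyi, "The Painlevé paradox in contact mechanics", arXiv:1601.03545 (2016).

[6] G. de Saxcé and Z.-Q. Feng, "The bipotential method: a constructive approach to design the complete contact law with friction and improved numerical algorithms", *Mathematical and Computer Modelling* 28 (1998) 225-245.

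[7] M. Frank and P. Wolfe, "An algorithm for quadratic programming", *Naval Research Logistics Quarterly* 3 (1956) 95-110.

[8] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations", *Acta Mathematica* 115 (1966) 271-310.

[9] A.J. Hoffman, "On approximate solutions of systems of linear inequalities", *Journal of Research of the National Bureau of Standards* 49 (1952) 263-265.

[10] R.A. Horn and C.R. Johnson, *Matrix Analysis*, second edition, Cambridge University Press (2013), Section 7.4.

[11] V. Klee, "Some characterizations of convex polyhedra", *Acta Mathematica* 102 (1959) 79-107.

[12] P. Lötstedt, "Coulomb friction in two-dimensional rigid body systems", *Zeitschrift für Angewandte Mathematik und Mechanik* 61 (1981) 605-615.

[13] B.F. Lourenço, M. Muramatsu, and T. Tsuchiya, "Weak infeasibility in second order cone programming", arXiv:1509.05168 (2015).

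[14] J.E. Martínez-Legaz, D. Noll, and W. Sosa, "Non-polyhedral extensions of the Frank-and-Wolfe theorem", arXiv:1805.03451 (2018).

[15] H. Mirkil, "New characterizations of polyhedral cones", *Canadian Journal of Mathematics* 9 (1957) 1-4.

[16] J.S. Pang and J.C. Trinkle, "Complementarity formulations and existence of solutions of dynamic multi-rigid-body contact problems with Coulomb friction", *Mathematical Programming* 73 (1996) 199-226.

[17] G. Pataki and A. Touzov, "How do exponential size solutions arise in semidefinite programming?", arXiv:2103.00041 (2021).

[18] D.E. Stewart and J.C. Trinkle, "An implicit time-stepping scheme for rigid body dynamics with inelastic collisions and Coulomb friction", *International Journal for Numerical Methods in Engineering* 39 (1996) 2673-2691.

[19] J.C. Trinkle, J.S. Pang, S. Sudarsky, and G. Lo, "On dynamic multi-rigid-body contact problems with Coulomb friction", *Zeitschrift für Angewandte Mathematik und Mechanik* 77 (1997) 267-279.
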